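\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newtheorem{question}[thm]{Question}
\newtheorem{remark}[thm]{Remark}
\newenvironment{rmk}{\begin{remark} \em}{\end{remark}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}
\title{Subpacketization levels of optimal and near-optimal\\ uncoded caching schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a caching network with $K$ users, $N\geq 2$ files and cache size $M$, where $t=KM/N$ is an integer with $0<t<K$. Under uncoded placement, the smallest worst-case rate $R^*$ is known, and it is attained by splitting each file into $F^*=\binom{K}{t}$ subfiles. Do Duc, Shao and Xing proved that a scheme with rate $R^*$ and $F$ subfiles per file exists if and only if $F^*$ divides $F$, provided that the placement is symmetric and $t\leq N$. They left open the case $t>N$ and the case of non-symmetric placements.

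We settle both cases. For any uncoded placement and any zero-error delivery, linear or not, the rate $R^*$ forces the placement of Maddah-Ali and Niesen, and hence forces $F^*$ to divide $F$. We then show that the lower bound on $F$ is robust. For fixed $M/N$, every such scheme with rate $R^*+\delta$ satisfies $F\geq F^*e^{-O(K^2\delta)}$ and $F\geq 2^{\Omega(\min\{K,1/\delta\})-1}$. Lastly, for fixed $M/N$ and $N\geq K$, we construct schemes which match the exponent $K^2\delta$ up to a factor $O(\ln^2(1/(K\delta)))$ when $\delta$ lies between suitable constant multiples of $(\ln K)^3/K^2$ and $1/K$. In this setting, $(F^*)^{1-o(1)}$ subfiles are necessary if and only if $\delta=o(1/K)$.
\end{abstract}

\section{Introduction}
A cache allows a network to move part of its traffic to the hours in which it is idle. In $2014$, Maddah-Ali and Niesen \cite{mn} showed that caches also create coding opportunities, so that one broadcast message can serve many users with different requests. In their model, a server holds $N$ files of equal size and reaches $K$ users through a shared error-free link. Every user has room for the equivalent of $M$ files. A scheme runs in two phases.
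\begin{enumerate}
\item Placement phase. Every file is cut into $F$ subfiles of equal size, and the caches are filled before the requests are known. The number $F$ is the \textbf{subpacketization level}. The scheme is \textbf{uncoded} if the caches hold subfiles rather than functions of subfiles.
\item Delivery phase. Every user names one file, and the server broadcasts a message from which all users recover their files. The \textbf{rate} $R$ is the size of this message, measured in files, for the worst demand.
\end{enumerate}
This paper is about the smallest $F$ with which an uncoded scheme can reach, or nearly reach, the best possible rate. Throughout, we put
\[
\mu=\frac{M}{N},\qquad \beta=\mu(1-\mu),\qquad t=K\mu,\qquad r=\min\{K,N\},
\]
and we assume that
\begin{equation}\label{standing}
N\geq 2\quad\text{and}\quad t\in\{1,\dots,K-1\}.
\end{equation}
The cache size $M$ need not be an integer. The values $t=0$ and $t=K$ are trivial.

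\subsection{Optimal schemes and two questions}
Wan, Tuninetti and Piantanida \cite{wtp} for $N\geq K$, and Yu, Maddah-Ali and Avestimehr \cite{yma} for all $N$, proved that the smallest rate of an uncoded scheme is
\begin{equation}\label{rstar}
R^*=\frac{K-t}{t+1}-\frac{\binom{K-r}{t+1}}{\binom{K}{t}}.
\end{equation}
An uncoded scheme with this rate is called \textit{optimal}. The optimal schemes in \cite{mn,yma} use the same placement: every file has one subfile for each set of $t$ users, and this subfile is cached by exactly these users. Their subpacketization level is
\[
F^*=\binom{K}{t},
\]
which is exponential in $K$ when $\mu$ is fixed. It is natural to ask whether this cost belongs to these particular schemes or to the rate itself.

\begin{question}\label{q1}
Which values of $F$, and which placements, occur in optimal uncoded caching schemes?
\end{question}

\begin{question}\label{q2}
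How far below $F^*$ can $F$ be if the rate is allowed to be $R^*+\delta$ for a small $\delta>0$?
\end{question}

\subsection{Earlier results and our results}
The first results on Question \ref{q1} concern placement delivery arrays (PDAs). In these schemes each transmission is a sum of subfiles, and each missing subfile is decoded from one transmission. Yan et al.\ \cite{yan} proved that a regular PDA with rate $(K-t)/(t+1)$ has $F\geq F^*$, and Cheng et al.\ \cite[Theorem 4]{cytj} removed the regularity assumption.

The closest work to ours is that of Do Duc, Shao and Xing \cite{dsx}. They allow any linear delivery, but require the placement to be \textit{symmetric}: a user caches the same positions of all files, and all subfiles are cached equally often. Their main theorem \cite[Theorem 1.3]{dsx} says that if $t\leq N$, then a symmetric optimal scheme exists exactly when $F\equiv 0\pmod{F^*}$. They ask whether $F<F^*$ is also impossible when $t>N$ \cite[Question 5.3]{dsx}, and they point to non-symmetric schemes as another possible way to get below $F^*$. Note that for fixed $N$ and $M$, the condition $t\leq N$ holds for only finitely many $K$. Our first result removes both restrictions, and the linearity of the delivery as well.

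\begin{thm}\label{main1}
Assume (\ref{standing}). In any uncoded caching scheme with rate $R^*$, for every file and every set $V$ of $t$ users, exactly $F/F^*$ subfiles of that file are cached by the users in $V$ and by no other user. Consequently, an uncoded caching scheme with rate $R^*$ and subpacketization level $F$ exists if and only if $F\equiv 0\pmod{F^*}$.
\end{thm}

Here and below, the delivery may be any function of the files that allows decoding without error (see Definition \ref{scheme}). Thus Theorem \ref{main1} answers Question \ref{q1} whenever (\ref{standing}) holds.

\medskip

We turn to Question \ref{q2}. For $\mu=1/q$ or $\mu=1-1/q$ with $q\geq2$ an integer, Yan et al.\ \cite{yan} constructed schemes with rate $(1-\mu)/\mu$ and with $F$ smaller than $F^*$ by an exponential factor. For $N\geq K$, their rate exceeds $R^*$ by $\frac{K-t}{t(t+1)}=\Theta(1/K)$. In \cite[Theorem 1.4]{dsx}, a scheme of Shangguan, Zhang and Ge \cite{szg} is shown to have $R/R^*\to1$ and $F=K^{1+o(1)}$, in a regime where $\mu\to1$.

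The lower bounds on $F$ that we know for rates above $R^*$ restrict the delivery. Shanmugam et al.\ \cite{sha} proved exponential bounds for random placements with clique cover delivery. In \cite{szg} it is shown that a PDA with constant rate and constant $\mu$ cannot have $F$ linear in $K$. Bounds on the rate of a PDA with given $F$ were obtained in \cite{cytj} and, more recently, by Cheng et al.\ \cite{chww}. Our second result has no restriction of this kind.

\begin{thm}\label{main2}
Assume (\ref{standing}). Any uncoded caching scheme with rate $R=R^*+\delta$ and subpacketization level $F$ satisfies
\begin{itemize}
\item[(i)] $F\geq F^*\exp\left(-48K^2\delta/\beta\right)$, and
\item[(ii)] $\log_2F\geq \beta\min\left\{K-1,\ \left\lfloor \beta/(12\delta)\right\rfloor\right\}$, where the minimum is $K-1$ if $\delta=0$.
\end{itemize}
\end{thm}

Our third result shows that for fixed $\mu$ and $N\geq K$, the exponent $K^2\delta$ in (i) is correct up to a logarithmic factor in the range of $\delta$ stated below.

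\begin{thm}\label{main3}
For each rational $\mu\in(0,1)$ there are positive constants $c_1,c_2,c_3,K_0$ with the following property. Suppose that $N\geq K\geq K_0$, $M=\mu N$, the number $\mu K$ is an integer, and $c_1(\ln K)^3/K^2\leq\delta\leq c_2/K$. Then there is a symmetric uncoded caching scheme with
\[
R\leq R^*+\delta\qquad\text{and}\qquad F\leq F^*\exp\left(-\frac{c_3K^2\delta}{\ln^2(1/(K\delta))}\right).
\]
\end{thm}

Let $F_{\min}(\delta)$ denote the smallest subpacketization level of an uncoded scheme with rate at most $R^*+\delta$. The last two theorems have the following consequences.

\begin{cor}\label{threshold}
Fix a rational $\mu\in(0,1)$ and let $K\to\infty$ with $\mu K$ an integer. Let $N\geq2$ and $\delta\geq0$ depend on $K$, and put $M=\mu N$.
\begin{itemize}
\item[(a)] If $\delta=O(1/K)$, then $F_{\min}(\delta)=2^{\Theta(K)}$.
\item[(b)] If $F_{\min}(\delta)$ is bounded by a polynomial in $K$, then $\delta=\Omega(1/\ln K)$.
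\item[(c)] If $N\geq K$, then $F_{\min}(\delta)=(F^*)^{1-o(1)}$ if and only if $\delta=o(1/K)$.
\end{itemize}
\end{cor}

For example, (a) shows that for $N\geq K$, no uncoded scheme reaches the rate $(1-\mu)/\mu$ of \cite{yan} with subexponential $F$.

\medskip

Our lower bounds start from the virtual user inequalities of \cite{wtp,yma}. The idea of studying when these inequalities are tight is taken from \cite{dsx}. However, each of them involves only $r$ caches, and they cannot give Theorem \ref{main1} by themselves (see Remark \ref{design}). We therefore study the entropy of one broadcast message as a submodular function of the set of unknown subfiles. To pass from single caches to arbitrary intersections of caches with only a linear loss, we adapt an argument that Razborov \cite{raz} used to bound submodular complexity measures of Boolean functions (see also \cite{rz}).

\subsection{Organization}
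Section \ref{prelim} fixes the model and recalls the known bound on the rate in the form that we need. Theorems \ref{main1}, \ref{main2} and \ref{main3} are proved in Sections \ref{sec_opt}, \ref{sec_near} and \ref{sec_constr}, respectively. Corollary \ref{threshold} is deduced at the end of Section \ref{sec_constr}. Section \ref{sec_concl} lists some open questions.

\section{Preliminaries}\label{prelim}
We use the following notation.
\begin{itemize}
\item $[n]=\{1,\dots,n\}$, and $S+a$ stands for $S\cup\{a\}$.
\item $\Omega=[N]\times[F]$ indexes the subfiles. The file $W_n$ consists of the subfiles $W_{n,j}$ with $j\in[F]$. For $A\subseteq\Omega$, we write $W_A=(W_\omega)_{\omega\in A}$. We identify a subfile with its index.
\item A set function $\lambda$ is \textit{submodular} if $\lambda(A\cup B)+\lambda(A\cap B)\leq\lambda(A)+\lambda(B)$ for all $A,B$. A set function $\nu$ is \textit{additive} if $\nu(A)=\sum_{\omega\in A}\nu(\{\omega\})$ for all $A$.
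\end{itemize}

\begin{defi}\label{scheme}
Let the subfiles $W_\omega$, $\omega\in\Omega$, be independent and uniformly distributed on a finite alphabet $\Sigma$ with $|\Sigma|\geq2$. An \textbf{uncoded caching scheme} consists of a choice of $\Sigma$ and the following data.
\begin{itemize}
\item[(i)] For each user $u\in[K]$, a set $C_u\subseteq\Omega$ with $|C_u|\leq MF$. User $u$ caches $W_{C_u}$.
\item[(ii)] For each demand $d\in[N]^K$, a function $X_d$ of $W_\Omega$ such that, for every $u$, the file $W_{d_u}$ is a function of $X_d$ and $W_{C_u}$.
\end{itemize}
The \textbf{rate} is the least $R$ such that every $X_d$ takes at most $|\Sigma|^{RF}$ values.
\end{defi}

Until the end of Section \ref{sec_near}, we fix a scheme satisfying (\ref{standing}) and put $\delta=R-R^*$. Let $T(\omega)=\{u:\omega\in C_u\}$ be the set of users who cache the subfile $\omega$.

\begin{defi}\label{chain}
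A \textbf{chain} is a sequence $\pi=((u_1,n_1),\dots,(u_r,n_r))$ in which $u_1,\dots,u_r\in[K]$ are distinct and $n_1,\dots,n_r\in[N]$ are distinct. A demand $d$ \textbf{agrees} with $\pi$ if $d_{u_i}=n_i$ for all $i$. We put
\[
Z_\pi=\bigcup_{i=1}^r\Big((\{n_i\}\times[F])\setminus(C_{u_1}\cup\dots\cup C_{u_i})\Big),\qquad \Delta(\pi)=RF-|Z_\pi|.
\]
\end{defi}

Once a demand $d$ is fixed, the subfiles that user $u$ does not cache split into the wanted ones and the unwanted ones,
\[
D_u=(\{d_u\}\times[F])\setminus C_u,\qquad I_u=\Omega\setminus(C_u\cup D_u).
\]
Writing $H_\Sigma$ for entropy to the base $|\Sigma|$, we also define
\[
f(A)=H_\Sigma(X_d\mid W_{\Omega\setminus A}),\qquad A\subseteq\Omega .
\]

\begin{lem}\label{rank}
For each demand $d$, the following hold.
\begin{itemize}
\item[(a)] The function $f$ is nondecreasing and submodular, $f(\emptyset)=0$ and $f(\Omega)\leq RF$.
\item[(b)] $f(I_u)\leq RF-|D_u|$ for every user $u$.
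\item[(c)] Let $Z=D_u$ for a user $u$, or $Z=Z_\pi$ for a chain $\pi$ with which $d$ agrees. Then $f(A)\geq|A\cap Z|$ for all $A\subseteq\Omega$.
\end{itemize}
\end{lem}

\begin{proof}
(a) We have $f(A)=H_\Sigma(X_d,W_{\Omega\setminus A})-|\Omega\setminus A|$, which is submodular because entropy is. The other statements hold because conditioning does not increase entropy and $X_d$ is a function of $W_\Omega$ with at most $|\Sigma|^{RF}$ values.

(b) User $u$ decodes $W_{D_u}$, so
\[
RF\geq H_\Sigma(X_d\mid W_{C_u})=H_\Sigma(X_d,W_{D_u}\mid W_{C_u})=|D_u|+f(I_u).
\]

(c) We first check that $X_d$ and $W_{\Omega\setminus Z}$ determine $W_Z$. This is clear for $Z=D_u$. For $Z=Z_\pi$, the set $C_{u_i}\cap Z_\pi$ contains only subfiles of $W_{n_1},\dots,W_{n_{i-1}}$. Hence the decoders of $u_1,\dots,u_r$ can be run in this order, and they return $W_{n_1},\dots,W_{n_r}$. Now put $A'=A\cap Z$. Since $X_d$ and $W_{\Omega\setminus A'}$ determine $W_{A'}$, we get
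\[
f(A)\geq f(A')=H_\Sigma(X_d,W_{A'}\mid W_{\Omega\setminus A'})=|A'|.\qedhere
\]
\end{proof}

Taking $A=\Omega$ in (c) shows that $\Delta(\pi)\geq0$ for every chain. This is the virtual user inequality. The next lemma is the averaging argument of \cite{wtp,yma}, with a record of where it can lose.

\begin{lem}\label{average}
Let $\pi$ be a uniformly random chain, let $T=T(\omega)$ for a uniformly random $\omega\in\Omega$, and let $(a,b)$ be an independent uniformly random pair of distinct users. Put
\[
\delta_1=\frac{\E\,\Delta(\pi)}{F},\qquad\delta_2=\delta-\delta_1 .
\]
Then $\delta_1,\delta_2\geq0$, and
\begin{equation}\label{moments}
\E(|T|-t)^2\leq K^2\delta_2,\qquad \Pr[a\in T,\ b\notin T]\geq\beta-\delta_2 .
\end{equation}
\end{lem}

\begin{proof}
We have already seen that $\delta_1\geq0$. A set of $s$ users is disjoint from a random set of $i$ users with probability $\rho_i(s)=\binom{K-s}{i}/\binom{K}{i}$. Therefore
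\[
\frac{\E|Z_\pi|}{F}=\sum_{i=1}^r\E\rho_i(|T|),\qquad\text{while}\qquad \sum_{i=1}^r\rho_i(t)=\sum_{i=1}^r\frac{\binom{K-i}{t}}{\binom Kt}=\frac{\binom K{t+1}-\binom{K-r}{t+1}}{\binom Kt}=R^*.
\]
It follows that $\delta_2=\sum_{i=1}^r\varepsilon_i$, where $\varepsilon_i=\E\rho_i(|T|)-\rho_i(t)$. The differences $\rho_i(s)-\rho_i(s+1)=\binom{K-s-1}{i-1}/\binom Ki$ are nonnegative and nonincreasing in $s$. So $\rho_i$, interpolated linearly, is nonincreasing and convex. The cache size gives $\E|T|\leq t$, and Jensen's inequality yields $\varepsilon_i\geq0$. As $r\geq2$, we obtain $0\leq\varepsilon_2\leq\delta_2$.

The first inequality in (\ref{moments}) follows by taking expectations, with $s=|T|$, in the identity
\[
K(K-1)\big(\rho_2(s)-\rho_2(t)\big)=(2K-2t-1)(t-s)+(t-s)^2.
\]
For the second one, we have
\[
\Pr[a\in T,\ b\notin T]=\E\rho_1(|T|)-\E\rho_2(|T|)=\frac{t(K-t)}{K(K-1)}+\varepsilon_1-\varepsilon_2\geq\beta-\delta_2.\qedhere
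\]
\end{proof}

\section{Subpacketization levels of optimal schemes}\label{sec_opt}
This section is devoted to Theorem \ref{main1}, which we restate in the notation of Section \ref{prelim}.

\begin{thm}\label{main1r}
Assume (\ref{standing}). If an uncoded caching scheme has rate $R^*$, then for every $n\in[N]$ and every $t$-subset $V$ of $[K]$,
\[
|\{j\in[F]:T(n,j)=V\}|=F/F^*.
\]
Such a scheme with subpacketization level $F$ exists if and only if $F\equiv0\pmod{F^*}$.
\end{thm}

The proof rests on two lemmas. The first is a general inequality for submodular functions. The second applies it to $f$ and shows that exchanging two users changes the placement very little when $\delta$ is small.

The random sets in the first lemma, and the induction on their number, come from Razborov \cite{raz}. His argument needs bounds for the given sets and also for their complements. We have no bounds for the complements, so we treat one Hamming weight at a time, as is done for slice functions in monotone complexity \cite{ber}.

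\begin{lem}\label{atoms}
Let $\lambda$ be a submodular function on the subsets of a finite set $E$, with $\lambda(\emptyset)=0$. Let $\nu$ be an additive function with $|\nu(A)|\leq\lambda(A)$ for all $A\subseteq E$. Given $I_1,\dots,I_m\subseteq E$ and $y\in\{0,1\}^m$, define the \textbf{atom}
\[
E_y=\{\omega\in E:\ \text{for all } l,\ \omega\in I_l\text{ if and only if }y_l=1\}.
\]
Then
\[
\sum_{y\in\{0,1\}^m}|\nu(E_y)|\leq2\lambda(E)+4\sum_{l=1}^m\lambda(I_l).
\]
\end{lem}

\begin{proof}
For $0\leq k\leq m$ and $y\in\{0,1\}^k$, define $E_y$ in the same way from $I_1,\dots,I_k$, and let $|y|$ be the number of ones in $y$. Take independent uniform bits $\xi_y$, $y\in\{0,1\}^k$. For $-1\leq s\leq k+1$, let $G_{k,s}$ be the union of the atoms $E_y$ such that either $|y|>s$, or $|y|=s$ and $\xi_y=1$. Then
\[
E=G_{k,-1}\supseteq G_{k,0}\supseteq\dots\supseteq G_{k,k}\supseteq G_{k,k+1}=\emptyset .
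\]

\textbf{Claim.} $\displaystyle\sum_{s=0}^k\E\lambda(G_{k,s})\leq\frac{\lambda(E)}2+\sum_{l=1}^k\lambda(I_l)$.

\textit{Proof of Claim.} For $k=0$, the set $G_{0,0}$ is $E$ or $\emptyset$ with equal probability, so the claim holds. Suppose that it holds for some $k<m$. Put $I=I_{k+1}$ and
\[
G'_s=G_{k,s}\cup(I\cap G_{k,s-1}),\qquad 0\leq s\leq k+1.
\]
The two sets in this union intersect in $I\cap G_{k,s}$, so
\[
\lambda(G'_s)\leq\lambda(G_{k,s})+\lambda(I\cap G_{k,s-1})-\lambda(I\cap G_{k,s}).
\]
Summing over $s$, we obtain
\begin{equation}\label{telescope}
\sum_{s=0}^{k+1}\lambda(G'_s)\leq\sum_{s=0}^k\lambda(G_{k,s})+\lambda(I).
\end{equation}
The set $G'_s$ takes the atom $E_{(y,0)}$ when $G_{k,s}$ takes $E_y$, and it takes $E_{(y,1)}$ when $G_{k,s-1}$ takes $E_y$. Thus it takes all atoms of weight greater than $s$ and none of weight less than $s$. The atoms of weight $s$ are decided by the bits $\xi_y$ with $|y|\in\{s-1,s\}$, a different bit for each atom. Hence, for each $s$, the set $G'_s$ has the same distribution as $G_{k+1,s}$. Taking expectations in (\ref{telescope}) proves the claim.

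\medskip

Now fix $s\in\{0,\dots,m\}$ and put $G=G_{m,s}$. Let $\widetilde G$ be built in the same way after reversing the bit $\xi_y$ for every $y$ with $\nu(E_y)>0$. Then $G$ and $\widetilde G$ have the same distribution, and
\[
\sum_{|y|=s,\ \nu(E_y)>0}\nu(E_y)=\nu(G\cup\widetilde G)-\nu(G\cap\widetilde G)\leq\lambda(G\cup\widetilde G)+\lambda(G\cap\widetilde G)\leq\lambda(G)+\lambda(\widetilde G).
\]
So the left-hand side is at most $2\E\lambda(G_{m,s})$. The same holds for $-\nu$, which gives
\[
\sum_{|y|=s}|\nu(E_y)|\leq4\E\lambda(G_{m,s}).
\]
Summing over $s$ and using the claim finishes the proof.
\end{proof}

Next, we measure the effect of exchanging two users. Let $a,b$ be distinct users and let $L\subseteq[K]\setminus\{a,b\}$. For $n\in[N]$ and $V\subseteq L+a+b$, put
\[
x_n(V)=|\{j\in[F]:T(n,j)\cap(L+a+b)=V\}|,
\]
where the dependence on $a,b,L$ is suppressed. For $0\leq m\leq K-2$, define
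\begin{equation}\label{gamma}
\gamma_m=\frac1F\,\E\sum_{S\subseteq L}|x_n(S+a)-x_n(S+b)|,
\end{equation}
where $(n,a,b,L)$ is uniformly distributed subject to $|L|=m$.

\begin{lem}\label{exchange}
For $0\leq m\leq K-2$, we have $\gamma_m\leq12(2m+1)\delta_1$.
\end{lem}

\begin{proof}
We treat $N\geq3$ and $N=2$ separately.

\medskip

\textbf{Case 1.} Assume $N\geq3$. Take a chain $\pi=((u_1,n_1),\dots,(u_r,n_r))$, and write $(a,n)$ and $(b,n')$ for its first two pairs. Let $\sigma$ be the chain obtained by swapping these two pairs. Let $L$ be an $m$-subset of $[K]\setminus\{a,b\}$. Consider the demand $d$ in which $u_i$ requests $W_{n_i}$ for each $i$, and every user outside the chain requests $W_{n_r}$. It agrees with both $\pi$ and $\sigma$. Define
\[
\lambda(A)=2f(A)-|A\cap Z_\pi|-|A\cap Z_\sigma|,\qquad\nu(A)=|A\cap Z_\pi|-|A\cap Z_\sigma|.
\]
By Lemma \ref{rank}, the function $\lambda$ is submodular, $\lambda(\emptyset)=0$, $|\nu|\leq\lambda$, and
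\begin{equation}\label{whole}
\lambda(\Omega)\leq\Delta(\pi)+\Delta(\sigma).
\end{equation}

Let $l\in L$. The existence of $l$ implies $K\geq3$ and hence $r\geq3$. So $d_l\notin\{n,n'\}$, and $\pi$ and $\sigma$ have the same last pair. Let $\pi^l$ be the chain obtained from $\pi$ by deleting the pair whose file index is $d_l$ and putting $(l,d_l)$ in front. Define $\sigma^l$ in the same way. We check that
\begin{equation}\label{front}
Z_{\pi^l}=D_l\cup(I_l\cap Z_\pi).
\end{equation}
On the file $W_{d_l}$, both sides equal $D_l$. On a file that precedes the deleted pair in $\pi$, both sides consist of the elements of $Z_\pi$ that $l$ does not cache. If some file follows the deleted pair, then the user of the deleted pair is $l$ itself, because users outside the chain request the last file. On such a file, both sides coincide with $Z_\pi$. On the files outside the chain, both sides are empty. This proves (\ref{front}).

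By (\ref{front}) and Lemma \ref{rank}(b),
\[
f(I_l)-|I_l\cap Z_\pi|\leq RF-|D_l|-|I_l\cap Z_\pi|=\Delta(\pi^l).
\]
The same argument applies to $\sigma$, so
\begin{equation}\label{single}
\lambda(I_l)\leq\Delta(\pi^l)+\Delta(\sigma^l).
\end{equation}

Now we compute $\nu$ on the atoms of the sets $I_l$, $l\in L$. For $S\subseteq L$, let $\Omega_S$ be the atom that lies outside $I_l$ for $l\in S$ and inside $I_l$ for $l\in L\setminus S$. Since no user in $L$ requests $W_n$ or $W_{n'}$, a subfile $\omega$ of one of these two files belongs to $\Omega_S$ exactly when $T(\omega)\cap L=S$. The set $Z_\pi\setminus Z_\sigma$ consists of the subfiles of $W_n$ cached by $b$ but not by $a$. The set $Z_\sigma\setminus Z_\pi$ consists of the subfiles of $W_{n'}$ cached by $a$ but not by $b$. Hence $\nu(\Omega_S)=x_n(S+b)-x_{n'}(S+a)$. Lemma \ref{atoms}, together with (\ref{whole}) and (\ref{single}), gives
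\[
\sum_{S\subseteq L}|x_n(S+b)-x_{n'}(S+a)|\leq2\big(\Delta(\pi)+\Delta(\sigma)\big)+4\sum_{l\in L}\big(\Delta(\pi^l)+\Delta(\sigma^l)\big).
\]

Choose $\pi$, then $L$, and then (if $m\geq1$) a user $l\in L$, all uniformly at random. The distributions of $\sigma$, $\pi^l$ and $\sigma^l$ are invariant under permutations of the users and of the files. These permutations act transitively on chains, so each of the three is a uniformly random chain. Therefore
\begin{equation}\label{cross}
\E\sum_{S\subseteq L}|x_n(S+b)-x_{n'}(S+a)|\leq4(2m+1)\delta_1F,
\end{equation}
where $(n,n')$ is a uniformly random pair of distinct file indices, independent of $(a,b,L)$.

Finally, let $(n,n',n'')$ be a uniformly random triple of distinct file indices. We have
\begin{align*}
|x_n(S+b)-x_n(S+a)|\leq{}&|x_n(S+b)-x_{n'}(S+a)|+|x_{n''}(S+b)-x_{n'}(S+a)|\\
&+|x_{n''}(S+b)-x_n(S+a)|.
\end{align*}
Applying (\ref{cross}) to each of the three terms gives $\gamma_m\leq12(2m+1)\delta_1$.

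\medskip

\textbf{Case 2.} Assume $N=2$, so that $r=2$. Fix $n,a,b,L$, and let $n'$ be the other file index. Consider the demand in which $a$ and $b$ both request $W_n$ and all other users request $W_{n'}$. Define
\[
\lambda(A)=2f(A)-|A\cap D_a|-|A\cap D_b|,\qquad\nu(A)=|A\cap D_a|-|A\cap D_b|.
\]
As before, $\lambda$ is submodular, $\lambda(\emptyset)=0$ and $|\nu|\leq\lambda$. For $l\in L$, the set $I_l$ consists of the subfiles of $W_n$ that $l$ does not cache. With $\Omega_S$ as in Case 1, we get $\nu(\Omega_S)=x_n(S+b)-x_n(S+a)$.

For $u\in\{a,b\}$, we have $D_l\cup(I_l\cap D_u)=Z_{((l,n'),(u,n))}$. So Lemma \ref{rank}(b) gives
\begin{equation}\label{single2}
\lambda(I_l)\leq\Delta\big((l,n'),(a,n)\big)+\Delta\big((l,n'),(b,n)\big).
\end{equation}
The sets $Z_\pi$ of the two chains $((a,n),(b,n'))$ and $((b,n),(a,n'))$ coincide on $W_{n'}$. Thus
\begin{equation}\label{whole2}
|\nu(\Omega)|=\big||D_a|-|D_b|\big|\leq\Delta\big((a,n),(b,n')\big)+\Delta\big((b,n),(a,n')\big).
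\end{equation}

Put $E=\bigcup_{l\in L}I_l$ and $\Lambda=\sum_{l\in L}\lambda(I_l)$. Since $\lambda$ is nonnegative and submodular, $\lambda(E)\leq\Lambda$. The atoms $\Omega_S$ with $S\neq L$ partition $E$, so Lemma \ref{atoms} on the ground set $E$ gives $\sum_{S\neq L}|\nu(\Omega_S)|\leq6\Lambda$. The remaining atom is $\Omega_L=\Omega\setminus E$, and $|\nu(\Omega_L)|\leq|\nu(\Omega)|+\lambda(E)$. Hence
\[
\sum_{S\subseteq L}|x_n(S+b)-x_n(S+a)|\leq7\Lambda+|\nu(\Omega)|.
\]
When $n,a,b,L$ and $l\in L$ are uniformly random, so is each chain in (\ref{single2}) and (\ref{whole2}). We obtain $\gamma_m\leq(14m+2)\delta_1\leq12(2m+1)\delta_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main1r}]
Suppose that $R=R^*$. By Lemma \ref{average}, we have $\delta_1=\delta_2=0$ and $|T(\omega)|=t$ for every subfile $\omega$. By Lemma \ref{exchange}, we have $\gamma_{K-2}=0$. For $m=K-2$, the number $x_n(V)$ counts the indices $j$ with $T(n,j)=V$. So this number does not change when one user of $V$ is replaced by a user outside $V$. Any two $t$-subsets of $[K]$ are linked by such replacements. Hence the $F^*$ numbers $x_n(V)$ with $|V|=t$ are equal. Their sum is $F$, so each of them is $F/F^*$, and $F^*$ divides $F$.

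Conversely, let $F=hF^*$ for a positive integer $h$. As in \cite[Appendix]{dsx}, cut each file into $h$ parts and apply the scheme of \cite{yma}, which has subpacketization level $F^*$ and rate $R^*$, to each part.
\end{proof}

\begin{rmk}\label{design}
Let $K=6$, $N=2$ and $M=1$, so that $t=3$, $R^*=7/10$ and $F^*=20$. Place $F=10$ subfiles of each file according to the ten blocks of a $2$-$(6,3,2)$ design. Then $|Z_\pi|=5+2=R^*F$ for every chain $\pi$. So the virtual user inequalities do not exclude the rate $R^*$ for this placement, while Theorem \ref{main1r} does.

The assumption $N\geq2$ cannot be dropped. For $N=1$, $K=4$ and $M=1/2$, let each user cache one of the two halves of the file. The sum of the halves serves everybody, so $R=R^*=1/2$ with $F=2<F^*=6$.
\end{rmk}

\section{Subpacketization levels of near-optimal schemes}\label{sec_near}
We now prove Theorem \ref{main2}, which reads as follows.

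\begin{thm}\label{main2r}
Assume (\ref{standing}). Any uncoded caching scheme with rate $R^*+\delta$ satisfies
\begin{itemize}
\item[(i)] $\ln(F^*/F)\leq48K^2\delta/\beta$, and
\item[(ii)] $\log_2F\geq\beta k$ for every integer $k$ with $0\leq k\leq K-1$ and $12k\delta\leq\beta$.
\end{itemize}
\end{thm}

Both parts are lower bounds on the entropy of the set of users who cache a random subfile. We write $H$ for entropy in nats and $H_2$ for entropy in bits. For part (i), we need to know that a distribution on $s$-sets has almost full entropy if it is almost invariant under exchanges. This is a weak form of the logarithmic Sobolev inequality of Lee and Yau \cite{ly} for the Bernoulli--Laplace model. We include a direct proof with an explicit constant.

For a probability distribution $P$ on the $s$-subsets of $[K]$, put
\[
\gamma(P)=\E_{a,b}\sum_{\substack{V\subseteq[K]\setminus\{a,b\}\\|V|=s-1}}|P(V+a)-P(V+b)|,
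\]
where $(a,b)$ is a uniformly random pair of distinct users. For $s\in\{0,K\}$ the sum is empty.

\begin{lem}\label{slice}
If $1\leq s\leq K-1$, then
\[
\ln\binom Ks-H(P)\leq\frac{K^3}{2s(K-s)}\,\gamma(P).
\]
\end{lem}

\begin{proof}
Let $T$ have distribution $P$. For a set $L$ of $K-j$ users and a set $S\subseteq L$, put $P_L(S)=\Pr[T\cap L=S]$. If $P_L(S)>0$, put
\[
p_a=\Pr[a\in T\mid T\cap L=S]\quad(a\notin L),\qquad q=\frac{s-|S|}{j}.
\]
The number $q$ is the average of the $j$ numbers $p_a$. It is also the value that $p_a$ takes for the uniform distribution on $s$-sets.

The left-hand side of the lemma is the relative entropy of $P$ with respect to that uniform distribution. We apply the chain rule along an ordering of $[K]$ and average over all orderings. This gives
\[
\ln\binom Ks-H(P)=\sum_{j=1}^K\Phi_j,\qquad \Phi_j=\E_L\sum_{S\subseteq L}P_L(S)\,\frac1j\sum_{a\notin L}\left(p_a\ln\frac{p_a}q+(1-p_a)\ln\frac{1-p_a}{1-q}\right),
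\]
where $L$ is a uniformly random $(K-j)$-subset. The terms with $q\in\{0,1\}$ vanish, and in particular $\Phi_1=0$. Let $j\geq2$ and $0<q<1$. By $\ln x\leq x-1$, the expression in brackets is at most $(p_a-q)^2/(q(1-q))$. Moreover,
\[
\frac1j\sum_{a\notin L}(p_a-q)^2=\frac1{2j^2}\sum_{a,b\notin L}(p_a-p_b)^2\leq\frac{j-1}{2j}\,\E_{a,b}|p_a-p_b|,
\]
where the expectation is over distinct $a,b\notin L$. For such $a$ and $b$,
\[
P_L(S)|p_a-p_b|\leq\sum_{V:\,V\cap L=S}|P(V+a)-P(V+b)|,
\]
with $V$ ranging over the $(s-1)$-subsets of $[K]\setminus\{a,b\}$. Put $J=[K]\setminus(L+a+b)$. If $V\cap L=S$, then $q=(1+|J\cap V|)/j$ and $1-q=(1+|J\setminus V|)/j$. Choosing $(a,b)$ first and $L$ afterwards, we obtain
\begin{equation}\label{phi}
\Phi_j\leq\frac{j-1}2\,\E_{a,b}\sum_V|P(V+a)-P(V+b)|\ \E_J\left(\frac1{1+|J\cap V|}+\frac1{1+|J\setminus V|}\right),
\end{equation}
where $J$ is a uniformly random $(j-2)$-subset of $[K]\setminus\{a,b\}$. By the identity $\frac1{y+1}\binom{s-1}y=\frac1s\binom s{y+1}$ and Vandermonde's formula,
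\[
\E_J\frac1{1+|J\cap V|}=\frac{\sum_{y\geq0}\binom s{y+1}\binom{K-1-s}{j-2-y}}{s\binom{K-2}{j-2}}\leq\frac{\binom{K-1}{j-1}}{s\binom{K-2}{j-2}}=\frac{K-1}{s(j-1)}.
\]
The same bound, with $K-s$ in place of $s$, holds for the other fraction in (\ref{phi}). Thus $\Phi_j\leq\frac{K(K-1)}{2s(K-s)}\gamma(P)$, and we sum over $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2r}]
Let $\omega$ be a uniformly random subfile and let $T=T(\omega)$.

\medskip

(i) Let $w_{n,s}$ be the probability that $\omega$ belongs to $W_n$ and $|T|=s$. When $w_{n,s}>0$, let $P_{n,s}$ be the distribution of $T$ conditioned on this event. Its support has at most $F$ elements, so $H(P_{n,s})\leq\ln F$. By (\ref{gamma}),
\begin{equation}\label{split}
\gamma_{K-2}=\sum_{n,s}w_{n,s}\,\gamma(P_{n,s}).
\end{equation}
Put $\tau=\min\{t,K-t\}\geq\beta K$. We show that whenever $w_{n,s}>0$,
\begin{equation}\label{each}
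\ln\frac{F^*}F\leq\frac{2K}\tau\Big(|s-t|+K\gamma(P_{n,s})\Big).
\end{equation}
If $|s-t|\geq\tau/2$, this holds because $\ln F^*\leq K$. Otherwise both $s$ and $K-s$ exceed $\tau/2$, so $s(K-s)\geq\tau K/4$. The sequence $\ln\binom Ks$ is concave in $s$ and vanishes at $s=0$ and $s=K$. Hence
\[
\ln\binom Ks\geq\Big(1-\frac{|s-t|}\tau\Big)\ln F^*\geq\ln F^*-\frac{K|s-t|}\tau,
\]
and (\ref{each}) follows from Lemma \ref{slice}.

Now average (\ref{each}) with the weights $w_{n,s}$. Since $s-t$ is an integer, $|s-t|\leq(s-t)^2$. By (\ref{moments}), (\ref{split}) and Lemma \ref{exchange},
\[
\ln\frac{F^*}F\leq\frac2\beta\big(K^2\delta_2+24K^2\delta_1\big)\leq\frac{48K^2\delta}\beta .
\]

\medskip

(ii) Let $n$ denote the (random) index of the file containing $\omega$, and let $\chi_u$ be the indicator of $u\in T$. For any ordering $v_1,\dots,v_K$ of the users, the chain rule gives
\begin{equation}\label{chainrule}
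\log_2F\geq H_2(T\mid n)\geq\sum_{m=0}^{k-1}H_2\big(\chi_{v_{m+1}}\mid n,\ T\cap\{v_1,\dots,v_m\}\big).
\end{equation}
Fix $m\leq k-1\leq K-2$, and put $L=\{v_1,\dots,v_m\}$, $a=v_{m+1}$ and $b=v_{m+2}$. A bit with mean $p$ has entropy at least $2\min\{p,1-p\}$ bits. Conditioning further on $\chi_a+\chi_b$ and keeping only the event $\chi_a+\chi_b=1$, we get
\[
H_2(\chi_a\mid n,\ T\cap L)\geq\frac1{NF}\sum_{i=1}^N\sum_{S\subseteq L}2\min\{x_i(S+a),x_i(S+b)\}.
\]
We use $2\min\{x,x'\}=x+x'-|x-x'|$ and average over all orderings. The right-hand side becomes $2\Pr[a\in T,\ b\notin T]-\gamma_m$. By (\ref{chainrule}), (\ref{moments}) and Lemma \ref{exchange},
\[
\log_2F\geq\sum_{m=0}^{k-1}\big(2\beta-2\delta_2-12(2m+1)\delta_1\big)\geq2\beta k-12k^2\delta\geq\beta k.\qedhere
\]
\end{proof}

\begin{rmk}
The proof uses $F$ only as an upper bound on the number of distinct sets $T(\omega)$ within one file. So both bounds hold with $F$ replaced by the maximum of this number over the files. In particular, they cannot be avoided by merging subfiles that are cached by the same users into larger subfiles of unequal sizes.
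\end{rmk}

\section{A near-optimal scheme with fewer subfiles}\label{sec_constr}
In this section we prove Theorem \ref{main3}. It is a consequence of the following construction, in which an integer $k$ controls the trade-off.

\begin{thm}\label{constr}
Assume (\ref{standing}). Let $k$ be an integer with $k\geq4/(1-\mu)$ and $k^2\leq t$. There is a symmetric uncoded caching scheme with
\[
R\leq\frac{K-t}{t+1}+\frac{64k\mu^{k-3}}K+\frac1{K^2},\qquad F\leq2K^3\Big(\frac2{1-\mu}\Big)^k\exp\Big(-\frac{K\mu^k}{4k}\Big)F^*.
\]
\end{thm}

The idea is to start from the scheme of \cite{mn} and to discard every $t$-set that contains one of about $K/k$ disjoint blocks of $k$ users. When $K\mu^k/k$ is large, this removes most of the subfiles, while each user loses only a fraction $O(\mu^k)$ of the coding opportunities among the remaining ones. The affected subfiles are sent in extra messages, which serve almost as many users as the original ones.

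To arrange the extra messages we use a known result on posets. A finite graded poset has the \textit{normalized matching property} if, for any two consecutive ranks, the uniform distributions on these ranks have a coupling $(x,y)$ with $x<y$.

\begin{lem}[Harper \cite{har}, Hsieh and Kleitman \cite{hk}]\label{product}
If two finite graded posets have the normalized matching property and log-concave rank sizes, then so does their direct product.
\end{lem}

\begin{proof}[Proof of Theorem \ref{constr}]
Note that $k>4$, so $4k\leq t$. Fix $B=\lfloor K/k\rfloor$ disjoint $k$-subsets $Q_1,\dots,Q_B$ of $[K]$, called \textit{blocks}. Fewer than $k$ users lie outside the blocks. A set of users is \textit{admissible} if it contains no block. Let $\cA_s$ be the family of admissible $s$-sets. For a block $Q$, let $\cA'_s$ be the family of admissible $s$-subsets of $[K]\setminus Q$. Its size does not depend on $Q$.

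Call $T\in\cA_t$ \textit{exceptional} for a user $a\notin T$ if $T+a$ is not admissible. A user outside the blocks has no exceptional sets. For a user $a$ in a block $Q$, the exceptional sets are the sets $(Q\setminus\{a\})\cup T'$ with $T'\in\cA'_{t+1-k}$. Their number is $p=|\cA'_{t+1-k}|$. We begin with two estimates.

\medskip

\textbf{Claim 1.} We have $0<p\leq16\mu^{k-1}|\cA_t|$ and $|\cA_{t+1-k}|\leq\big(\frac2{1-\mu}\big)^k|\cA_t|$.

Put $z=(1-\mu-2/k)/\mu$. The assumption on $k$ gives $z\geq(1-\mu)/2$. Let $0\leq s<t$. When we try to add one user to an admissible set, each block forbids at most one choice. So a set in $\cA'_s$ extends to at least $K-k-s-B\geq K-t-2K/k=zt$ sets in $\cA'_{s+1}$. Each set in $\cA'_{s+1}$ arises $s+1\leq t$ times. Hence $|\cA'_{s+1}|\geq z|\cA'_s|$, and in particular $p>0$. In the same way $|\cA_{s+1}|\geq z|\cA_s|$, which gives the bound on $|\cA_{t+1-k}|$. Sorting the sets in $\cA_t$ by their intersection with $Q$, we find
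\[
|\cA_t|=\sum_{i=0}^{k-1}\binom ki|\cA'_{t-i}|\geq p\sum_{i=0}^{k-1}\binom{k-1}iz^{k-1-i}=p\Big(\frac{1-2/k}\mu\Big)^{k-1}\geq\frac p{16\mu^{k-1}},
\]
because $(1-2/k)^k\geq1/16$ for $k\geq4$. This proves Claim 1.

\medskip

\textbf{Claim 2.} $|\cA_t|\leq F^*\exp(-K\mu^k/(4k))$.

Let $T$ be a uniformly random $t$-subset of $[K]$. It contains a given block with probability
\[
\eta=\prod_{i=0}^{k-1}\frac{t-i}{K-i}\geq\mu^k\Big(1-\frac{k^2}{2t}\Big)\geq\frac{\mu^k}2.
\]
Let $\mathcal E_i$ be the event that $T$ contains none of $Q_1,\dots,Q_i$. Given $|T\cap Q_{i+1}|=j$, the set $T\setminus Q_{i+1}$ is a uniformly random $(t-j)$-subset of $[K]\setminus Q_{i+1}$. So the conditional probability of $\mathcal E_i$ is largest for $j=k$. It follows that $\Pr[\mathcal E_i\text{ and }Q_{i+1}\subseteq T]\geq\eta\Pr[\mathcal E_i]$, that is, $\Pr[\mathcal E_{i+1}]\leq(1-\eta)\Pr[\mathcal E_i]$. Hence $|\cA_t|/F^*\leq\exp(-\eta B)$. As $B\geq K/(2k)$, Claim 2 follows.

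\medskip

Let $g$ be the number of sets in $\cA_{t+1-k}$ that contain a given user of a block. By symmetry, it is the same for all $kB$ such users. Each set in $\cA_{t+1-k}$ contains at least $t+1-2k$ of these users, so
\begin{equation}\label{gbound}
kBg\geq(t+1-2k)|\cA_{t+1-k}|>0.
\end{equation}
Put
\[
h=\Big\lceil K^2\Big(\frac2{1-\mu}\Big)^k\Big\rceil,\qquad h'=\Big\lceil\frac{hp}g\Big\rceil .
\]

\textbf{Claim 3.} For each user $a$ in a block, there is an injective map $\varphi_a$ which sends every pair $(T,j)$, with $T$ exceptional for $a$ and $j\in[h]$, to a pair $(S,i)\in\cA_{t+1-k}\times[h']$ such that $a\in S\subseteq T+a$.

Let $Q$ be the block of $a$. The admissible subsets of $[K]\setminus Q$, ordered by inclusion, form the product of a Boolean lattice and $B-1$ copies of the poset of proper subsets of a $k$-set. Each factor has log-concave rank sizes. Each factor also has the normalized matching property, since one can add a uniformly random new element to a uniformly random set. By Lemma \ref{product}, for $s\leq s'\leq t$ we can extend a uniformly random member of $\cA'_s$ to a uniformly random member of $\cA'_{s'}$.

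Choose $S$ uniformly among the $g$ sets in $\cA_{t+1-k}$ that contain $a$. Given $S\cap Q$, the set $S\setminus Q$ is uniform in $\cA'_s$ for some $s\leq t-k$. Extend it to a uniform member $T'$ of $\cA'_{t+1-k}$, and put $T=(Q\setminus\{a\})\cup T'$. Then $T$ is uniform among the $p$ exceptional sets for $a$, and $S\subseteq T+a$. Consequently, for any family of $x$ exceptional sets, at least $xg/p$ of the sets $S$ satisfy $a\in S\subseteq T+a$ for some $T$ in the family. Since $h'xg/p\geq hx$, Hall's marriage theorem gives $\varphi_a$. This proves Claim 3.

\medskip

We first describe a scheme over $\Sigma=\mathbb F_2$ in which the caches may have different sizes.
\begin{enumerate}
\item Each file $W_n$ is cut into $F_0=h|\cA_t|$ subfiles $W_{n,T,j}$, where $T\in\cA_t$ and $j\in[h]$. The subfile $W_{n,T,j}$ is cached by the users in $T$.
\item Given a demand $d$, for each $S\in\cA_{t+1}$ and $j\in[h]$ the server sends $\sum_{a\in S}W_{d_a,S\setminus\{a\},j}$.
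\item For each $(S,i)\in\cA_{t+1-k}\times[h']$, the server also sends the sum of the subfiles $W_{d_a,T,j}$ over all triples $(a,T,j)$ with $\varphi_a(T,j)=(S,i)$.
\end{enumerate}
In a message of either kind, each term belongs to a different user of $S$ and is cached by all other users of $S$. So every user can recover its own term. A subfile $W_{d_a,T,j}$ with $a\notin T$ is a term of user $a$ in step 2 if $T+a$ is admissible, and in step 3 otherwise. Hence all users decode their files.

The number of messages is $h|\cA_{t+1}|+h'|\cA_{t+1-k}|$. Counting the pairs $(T,a)$ with $T\in\cA_t$ and $a\notin T$, we get
\[
(K-t)|\cA_t|=(t+1)|\cA_{t+1}|+kBp.
\]
By (\ref{gbound}), we also have
\[
h'|\cA_{t+1-k}|\leq\frac{hkBp}{t+1-2k}+|\cA_{t+1-k}|.
\]
Dividing the number of messages by $F_0$ and using Claim 1, $kB\leq K$ and $4k\leq t$, we obtain
\begin{align*}
R&\leq\frac{K-t}{t+1}+\frac{kBp}{|\cA_t|}\Big(\frac1{t+1-2k}-\frac1{t+1}\Big)+\frac{|\cA_{t+1-k}|}{h|\cA_t|}\\
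&\leq\frac{K-t}{t+1}+16K\mu^{k-1}\cdot\frac{4k}{t^2}+\frac1{K^2}.
\end{align*}
As $t=\mu K$, this is the stated bound on $R$.

It remains to balance the caches. Cut each file into $K$ equal parts. On the $i$-th part, use the scheme above with the names of the users shifted cyclically by $i$. The bound on the rate is unchanged, and $F=KF_0$. Each user plays every role once, so it caches $tF_0=\mu F$ subfiles of each file, at the same positions in all files. Each subfile is cached by $t$ users. Thus the scheme is symmetric and has cache size $M$. The bound on $F=Kh|\cA_t|$ follows from Claim 2.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main3}]
The constants $A_1,A_2$ below depend only on $\mu$. Put $k_0=\lceil4/(1-\mu)\rceil$, $\psi(k)=128k\mu^{k-3}$ and $c_2=\min\{1/3,\psi(k_0)/2\}$. We will choose $c_1\geq2$ and $K_0\geq3$, so that $x=K\delta$ satisfies $2/K\leq x\leq c_2$.

Let $k$ be the least integer with $k\geq k_0$ and $\psi(k)\leq x$. Then $k>k_0$ and $\psi(k-1)>x$. Since $\psi$ decays exponentially and $\ln(1/x)\geq1$, this gives
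\[
\mu^k\geq\frac{\mu^4x}{128k},\qquad k\leq A_1\ln(1/x)\leq A_1\ln K.
\]
In particular $k^2\leq t$ if $K_0$ is large enough, and Theorem \ref{constr} applies. As $N\geq K$, we have $R^*=(K-t)/(t+1)$ by (\ref{rstar}). So the scheme has $R\leq R^*+\delta/2+K^{-2}\leq R^*+\delta$. With $c_3=\mu^4/(1024A_1^2)$, it also has
\[
\ln\frac{F^*}F\geq\frac{\mu^4Kx}{512k^2}-A_2\ln K\geq\frac{2c_3Kx}{\ln^2(1/x)}-A_2\ln K.
\]
The lower bound on $\delta$ gives $Kx/\ln^2(1/x)\geq c_1\ln K$. Taking $c_1=\max\{2,A_2/c_3\}$, we conclude that $\ln(F^*/F)\geq c_3Kx/\ln^2(1/x)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{threshold}]
We always have $F_{\min}(\delta)\leq F^*$, and $\ln F^*=\Theta(K)$. Parts (a) and (b) now follow from Theorem \ref{main2}(ii). If $K\delta\to0$, then Theorem \ref{main2}(i) gives $\ln F_{\min}(\delta)\geq\ln F^*-o(K)$. Otherwise there is a constant $x\in(0,c_2]$ such that $\delta\geq x/K$ for infinitely many $K$. For these $K$, if $N\geq K$, Theorem \ref{main3} gives $\ln F_{\min}(\delta)\leq\ln F_{\min}(x/K)\leq\ln F^*-\Omega(K)$. This proves (c).
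\end{proof}

\section{Conclusion}\label{sec_concl}
For $N\geq2$ and integer $t=KM/N$ with $0<t<K$, we proved that the placement of Maddah-Ali and Niesen, up to subdividing and renaming subfiles, is the only uncoded placement that admits a zero-error delivery of rate $R^*$. We also bounded the subpacketization level of every uncoded scheme from below in terms of its excess rate $\delta$. For fixed $\mu$ and $N\geq K$, our bounds determine $\ln(F^*/F_{\min}(\delta))$ up to a factor $O(\ln^2(1/(K\delta)))$ in the range of Theorem \ref{main3}. The following questions are not settled here.

\begin{question}
Fix $\mu$ and let $N\geq K$. What is the exact order of $\ln(F^*/F_{\min}(\delta))$ in the range of Theorem \ref{main3}?
\end{question}

\begin{question}
Theorem \ref{main2} holds for every $N\geq2$, whereas Theorem \ref{main3} assumes $N\geq K$. Does Corollary \ref{threshold}(c) remain true when $N$ is fixed?
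\end{question}

\begin{question}
Fix $\mu$. By Corollary \ref{threshold}(a), a subexponential $F$ requires $K\delta\to\infty$. Is this condition also sufficient for uncoded schemes, or can the term $1/\delta$ in Theorem \ref{main2}(ii) be replaced by a larger power of $1/\delta$?
\end{question}

\end{document}
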